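# On the Optimal Bounds for the Union Probability Given Partial Weighted Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the probability of a union of $N$ events are needed whenever their joint law is only partly known. We study the case where the known quantities are $\{P(A_i)\}$ and $\{\sum_j c_jP(A_i\cap A_j)\}$ for given weights $c_j$. Yang, Alajaji and Takahara derived two lower bounds from this information by relaxation. We obtain the optimal lower and upper bounds from an explicit linear program, whose size is pseudo-polynomial for integer weights of any sign. For every $N\ge7$ we give events, and positive integer weights below $N$, for which the optimal lower bound is exact. There it is at least $(N+1)/14$ times the Gallot–Kounias bound and both earlier bounds, whatever weights those use. For positive integer weights written in binary and any fixed $0<\kappa<1$, approximating either optimal bound within a factor $N-N^\kappa$ is NP-hard, while the factor $N$ is trivial. This answers a question of Kaski, Mannila and Mohapatra. For nonzero weights, we also give a polynomial-size relaxation whose value is attained after a small perturbation of the weighted sums.

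## 1. Introduction

Given the probabilities of some intersections of events $A_1,\dots,A_N$, the sharpest bounds on $P(\bigcup_i A_i)$ are the values of Hailperin's linear programming (LP) problem [8], which has a variable for every atom. Kaski, Mannila and Mohapatra [11] recently proved that these values are NP-hard to compute, even when each given intersection involves at most two events. Tractable relaxations that use all pairwise probabilities are developed in [1, 2].

Many classical bounds need much less information. The Dawson–Sankoff [3], de Caen [4] and Kuai–Alajaji–Takahara (KAT) [15] bounds depend only on $\{P(A_i)\}$ and $\{\sum_jP(A_i\cap A_j)\}$; extensions to other moments appear in [6, 18]. The optimal bound for this information, called the YAT-I bound, was found by Yang, Alajaji and Takahara [19]. The same authors [20] then introduced the weighted sums $\{\sum_jc_jP(A_i\cap A_j)\}$. They proved two lower bounds, denoted here by $\ell_{\rm I}(c)$ and $\ell_{\rm II}(c)$, which have pseudo-polynomial complexity for positive weights. They also showed that these can match or exceed the Gallot–Kounias (GK) bound [7, 13] when the optimal GK weights are positive. Both bounds come from relaxations, and the complexity of the optimal bounds in the weighted model is raised as a question in [11, Section 1].

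In this paper, we determine these optimal bounds and their complexity. The results are as follows.

1. For every real weight vector, the optimal lower bound $\ell^*(c)$ and upper bound $\hbar^*(c)$ are obtained from an explicit LP problem. Its size is pseudo-polynomial for integer weights (Theorem 3.1).
2. For nonzero weights, an LP problem of size polynomial in $N$ and $1/\epsilon$ gives a lower bound that is attained after an $\epsilon$-perturbation of the weighted sums (Theorem 3.2).
3. For positive integer weights written in binary and fixed $0<\kappa<1$, neither optimal bound can be approximated within $N-N^\kappa$ in polynomial time unless P = NP (Theorem 3.3).
4. On an explicit family, $\ell^*(c)$ with small integer weights exceeds the GK bound, the YAT-I bound, and $\ell_{\rm I}$ and $\ell_{\rm II}$ at all their admissible weights, by a factor of order $N$ (Theorem 4.1).

We also prove the two conjectures of [20] that equal weights are best for the upper bounds given there (Proposition 3.4).

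The optimal bound needs no data beyond those used in [20], but it requires solving an LP problem. Several of our tools are known. Writing a dynamic program as a flow problem is classical [16], and Padmanabhan et al. [17] used this device to obtain tight tail bounds from marginals. Our rounding follows Ibarra and Kim [9]. The link between PARTITION and sums of two-valued random variables was used by Kreinovich and Ferson [14].

Section 2 sets up the flow representation and recalls the existing bounds. Section 3 states the new bounds and the hardness result, and Section 4 compares the bounds on an example. The longer proofs are in the appendices.

## 2. Bounds via Network Flows

Let $N\ge2$, and let $\mathscr B$ be the family of nonempty subsets of $[N]=\{1,\dots,N\}$. Write $c(B)=\sum_{k\in B}c_k$. For a vector $p=(p_B)_{B\in\mathscr B}\ge0$, put
$$|p|=\sum_Bp_B,\qquad \alpha_i(p)=\sum_{B\ni i}p_B,\qquad \gamma_i(p)=\sum_{B\ni i}c(B)p_B .$$
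We call $(\alpha(p),\gamma(p))$ the *data* of $p$, and write $e_B$ for the unit mass at $B$.

If $p_B$ is the probability that exactly the events indexed by $B$ occur, then $|p|=P(\bigcup_iA_i)$ and the data are
$$\alpha_i=P(A_i),\qquad \gamma_i=\sum_jc_jP(A_i\cap A_j).$$
Every $p\ge0$ with $|p|\le1$ arises in this way. We always assume that the given data come from some events. The vectors with these data form a compact convex set, so the optimal bounds are
$$\ell^*(c)=\min|p|,\qquad \hbar^*(c)=\min\{1,\max|p|\},\tag{1}$$
where $p\ge0$ ranges over the vectors with data $(\alpha,\gamma)$. Both are attained by events, so no valid bound using the same information is sharper.

Let $x_i(B)$ indicate whether $i\in B$, let $S(B)=c(B)$, and let $\mathcal Q$ be the linear span of the functions $x_i$ and $x_iS$. For $q\in\mathcal Q$, the sum $\langle q,p\rangle=\sum_Bq(B)p_B$ depends only on the data of $p$. Hence, for any $p$ with the given data,
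$$q\le1\text{ on }\mathscr B\ \Rightarrow\ \ell^*(c)\ge\langle q,p\rangle,\qquad q\ge1\text{ on }\mathscr B\ \Rightarrow\ \hbar^*(c)\le\langle q,p\rangle.\tag{2}$$

We next compress the variables of (1). A *cell* is a nonempty family
$$F=\{B:\ U\subseteq B\subseteq V,\ d(B)=s\},$$
where $U\subseteq V\subseteq[N]$, $d\in\mathbb R^N$ and $s\in\mathbb R$. Its directed graph has a vertex $(i,t)$ for each $0\le i\le N$ and each subset sum $t$ of $d_1,\dots,d_i$. From $(i-1,t)$ there is a *skip arc* to $(i,t)$ if $i\notin U$, and a *take arc* to $(i,t+d_i)$ if $i\in V$. We keep only the arcs that lie on a path from $(0,0)$ to $(N,s)$. These paths correspond bijectively to the members of $F$.

Let $\nu(d)$ be the number of distinct subset sums of $d$. The graph has at most $2N\nu(d)$ arcs, and $\nu(d)\le1+\sum_i|d_i|$ when $d$ is integral.

A *flow* assigns nonnegative values to the arcs, with inflow equal to outflow at each vertex in layers $1,\dots,N-1$. Let $z_F$ be the outflow of $(0,0)$, and let $y_{F,i}$ be the total on the take arcs entering layer $i$.

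**Lemma 2.1.** *A vector $(z_F,y_{F,1},\dots,y_{F,N})$ arises from a flow if and only if there are $p_B\ge0$, $B\in F$, with*
$$z_F=\sum_{B\in F}p_B,\qquad y_{F,i}=\sum_{B\in F:\,i\in B}p_B .$$

*Proof.* Given $p$, send $p_B$ along the path of each $B$. Conversely, by conservation, an arc with positive flow lies on a path from $(0,0)$ to $(N,s)$ whose arcs all have positive flow. Subtract the smallest of these values along the path and assign it to the corresponding set $B$. This shrinks the support of the flow, so repetition yields $p$. ∎

Suppose that $\mathscr B$ is partitioned into cells, and that each cell has a center $\sigma_F$ and a radius $r_F$ with $|c(B)-\sigma_F|\le r_F$ for all $B\in F$. Our bounds come from the following LP problem, whose variables form one flow for each cell:
$$\begin{aligned}\min\ &\sum_Fz_F\\ \text{s.t. }&\sum_Fy_{F,i}=\alpha_i,\qquad \Big|\gamma_i-\sum_F\sigma_Fy_{F,i}\Big|\le\sum_Fr_Fy_{F,i},\qquad i\in[N].\end{aligned}\tag{3}$$

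### 2.1. Relation to the weighted bounds of [20]

Assume $c(B)\ne0$ for all $B\in\mathscr B$. Define
$$L_i(p)=\min\Big\{\sum_{B\ni i}\frac{c_i\,p'_B}{c(B)}:\ p'\ge0,\ \alpha_i(p')=\alpha_i(p),\ \gamma_i(p')=\gamma_i(p)\Big\}$$
and $L=\sum_iL_i$. The bound of [20, Theorem 3.1], called NEW-I there, is $\ell_{\rm I}(c)=L(p)$ for any $p$ with the given data. It allows a different $p'$ for each $i$, whereas (1) requires a common one.

Adding a vector $p''\ge0$ to each minimizer, and using $\sum_{i\in B}c_i/c(B)=1$, gives
$$L(p+p'')\le L(p)+|p''|.\tag{4}$$
In particular, $L(p'')\le|p''|$.

Let $\mathcal T_i=\{c(B)/c_i:B\ni i\}$, and let $\varphi_i$ be the lower convex envelope of $t\mapsto1/t$ on $\mathcal T_i$. Then
$$L_i(p)=\alpha_i(p)\varphi_i(t_i),\qquad t_i=\frac{\gamma_i(p)}{c_i\alpha_i(p)},\tag{5}$$
with $L_i(p)=0$ if $\alpha_i(p)=0$. When $\mathcal T_i\subset(0,\infty)$, the function $\varphi_i$ interpolates $1/t$ linearly between consecutive points of $\mathcal T_i$ and is decreasing.

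For positive $c$, put $C=c([N])$, $c_{\min}=\min_kc_k$ and
$$\delta=\max_i\,[\gamma_i-(C-c_{\min})\alpha_i]^+/c_{\min}.$$
Every $p$ with the given data has $p_{[N]}\ge\delta$, because $\gamma_i\le(C-c_{\min})\alpha_i+c_{\min}p_{[N]}$. We set
$$\ell_{\rm II}(c)=\delta+L(p-\delta e_{[N]}).\tag{6}$$
This equals the bound NEW-II of [20, Theorem 3.3] whenever the sets in that theorem's formula exist.

### 2.2. Relation to the Gallot–Kounias bound

Let $\Sigma=(P(A_i\cap A_j))_{i,j}$. The GK bound is $\ell_{\rm GK}=\max_c(c^T\alpha)^2/c^T\Sigma c$, where $0/0$ is read as $0$. It is attained at any $\tilde c$ with $\Sigma\tilde c=\alpha$ [5, 13]. Equivalently, it is the squared norm of the projection of the constant $1$ onto the span of the indicators of the events.

For every $p$ with the given data,
$$c^T\alpha=\langle S,p\rangle,\qquad c^T\Sigma c=c^T\gamma=\langle S^2,p\rangle.\tag{7}$$
The Cauchy–Schwarz inequality gives $(c^T\alpha)^2\le|p|\,c^T\Sigma c$. Hence $\ell^*(\tilde c)\ge\ell_{\rm GK}$, whatever the signs of $\tilde c$.

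## 3. Optimal Bounds using $\{P(A_i)\}$ and $\{\sum_jc_jP(A_i\cap A_j)\}$

### 3.1. The optimal bounds when $c\in\mathbb R^N$

Partition $\mathscr B$ into the nonempty families among
$$\{B:c(B)=s\}\quad(s\ne0),\qquad\{B:\min B=k,\ c(B)=0\}\quad(k\in[N]).\tag{8}$$
Give each family radius $0$, and take the common value of $c(B)$ as its center.

**Theorem 3.1.** *Let $c\in\mathbb R^N$ and $\nu=\nu(c)$. With the partition (8), problem (3) has at most $2N\nu(N+\nu)$ variables, and its value is $\ell^*(c)$. The maximum of the same objective, truncated at $1$, is $\hbar^*(c)$.*

*For integer weights and rational data, both bounds can be computed in time polynomial in $N$, $\sum_i|c_i|$ and the bit length of the data.*

*Proof.* Each family in (8) is a cell with $d=c$. For the first kind take $U=\emptyset$ and $V=[N]$; for the second take $U=\{k\}$ and $V=\{k,\dots,N\}$. There are at most $N+\nu$ cells, which gives the number of variables.

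By Lemma 2.1, the values $(z_F,y_{F,i})$ obtainable from flows are exactly those obtainable from vectors $p\ge0$ on $\mathscr B$. Since $c(B)$ is constant on each cell,
$$\sum_Fz_F=|p|,\qquad\sum_Fy_{F,i}=\alpha_i(p),\qquad\sum_F\sigma_Fy_{F,i}=\gamma_i(p).$$
Thus the objective values in (3) are exactly the masses $|p|$ appearing in (1). For integer weights, $\nu\le1+\sum_i|c_i|$, and LP problems are solvable in polynomial time [12]. ∎

**Remark 1** ($\ell^*$ vs. the existing bounds). Applying (4) to a minimizer of (1) shows that $\ell^*(c)\ge\ell_{\rm I}(c)$ and $\ell^*(c)\ge\ell_{\rm II}(c)$ wherever these are defined. Theorem 3.1 also drops the assumption $c(B)\neq0$. For equal weights, $\ell^*(\mathbf 1)$ is the YAT-I bound, whereas $\ell_{\rm I}(\mathbf 1)$ is the KAT bound.

### 3.2. Lower bounds of polynomial size when all $c_i\neq0$

Order the events so that $|c_1|\ge\dots\ge|c_N|>0$, and let $0<\epsilon\le1/2$. For each $l$, put $h_l=\epsilon|c_l|/(2N)$. Let $d^{(l)}_j$ be $c_j/h_l$ rounded toward zero if $j>l$, and $0$ otherwise.

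Each singleton $\{k\}$ forms its own cell, with center $c_k$ and radius $0$. Group the other sets by their two smallest elements $k<l$ and by $s=d^{(l)}(B)$. Such a group is a cell with $U=\{k,l\}$ and $V=\{k\}\cup\{l,\dots,N\}$. Each rounded weight has error at most $h_l$, so we may take
$$\sigma_F=c_k+c_l+h_ls,\qquad r_F=Nh_l=\epsilon|c_l|/2 .$$
Let $\ell_\epsilon(c)$ be the value of (3) for this partition. Write $\beta_i=\gamma_i-c_i\alpha_i$, and define $\beta_i(p)$ likewise.

**Theorem 3.2.** *Suppose all weights are nonzero. The problem defining $\ell_\epsilon(c)$ has $O(N^7/\epsilon^2)$ variables and constraints, and $\ell_\epsilon(c)\le\ell^*(c)$. Moreover:*

1. *There are events $A_i'$ with $P(A_i')=\alpha_i$ and $P(\bigcup_iA_i')=\ell_\epsilon(c)$ such that, for every $i$,*
$$\Big|\sum_jc_jP(A_i'\cap A_j')-\gamma_i\Big|\le\epsilon\sum_{j\ne i}|c_j|P(A_i'\cap A_j').$$
2. *If $c$ is positive, then $\ell_\epsilon(c)\ge\ell_{\rm I}(c)/(1+N\epsilon)$.*
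3. *Let $c$ be positive and $\tau>0$. Suppose that every $\hat\beta$ with $|\hat\beta_i-\beta_i|\le\tau\beta_i$ for all $i$ equals $\beta(p)$ for some $p\ge0$ with $\alpha(p)=\alpha$. Then $\ell_\epsilon(c)\ge\ell^*(c)/(1+2N\epsilon/\tau)$.*

*Proof.* See Appendix A. ∎

**Remark 2** ($\ell_\epsilon$ vs. $\ell_{\rm II}$). For positive $c$, apply Theorem 3.2 to the data $(\alpha_i-\delta,\gamma_i-C\delta)$ and add $\delta$. By (6), the result is a valid lower bound that is at least $\ell_{\rm II}(c)/(1+N\epsilon)$.

### 3.3. Hardness when the weights are written in binary

Unless P = NP, the dependence on the weights in Theorem 3.1 cannot be made polynomial in their bit length. Nor can a guarantee like Theorem 3.2(3) hold for all data.

**Theorem 3.3.** *Fix $0<\kappa<1$ and put $\rho=N-N^\kappa$. Consider inputs consisting of positive integer weights, written in binary, and rational data known to come from events. Unless P = NP, no polynomial-time algorithm returns a number in $[\ell^*(c)/\rho,\ \ell^*(c)]$ for all such inputs with $N$ sufficiently large. The same holds for the interval $[\hbar^*(c),\ \rho\,\hbar^*(c)]$.*

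*Proof.* See Appendix B. ∎

**Remark 3** (Sharpness of the factor). Both optimal bounds lie between $\max_i\alpha_i$ and $\sum_i\alpha_i$. These two elementary bounds therefore achieve the factor $N$, so Theorem 3.3 is asymptotically sharp, including the leading constant.

### 3.4. The upper bounds of [20] when $c$ is positive

The upper bounds of [20, Corollaries 1 and 2] are invariant under scaling of $c$. With $c_{\min}=1$, they read
$$\hbar_{\rm I}(c)=\frac{(C+1)c^T\alpha-c^T\gamma}{C},\qquad \hbar_{\rm II}(c)=\min_i\frac{\gamma_i-\alpha_i+Cc^T\alpha-c^T\gamma}{C-1}.$$
The following was conjectured there on numerical evidence.

**Proposition 3.4.** *For any events and any positive $c$, $\hbar_{\rm I}(c)\ge\hbar_{\rm I}(\mathbf 1)$ and $\hbar_{\rm II}(c)\ge\hbar_{\rm II}(\mathbf 1)$.*

*Proof.* Fix $B$, and put $\lambda=c(B)-1$ and $\mu=C-c(B)$. Then $\lambda\ge|B|-1$ and $\mu\ge N-|B|$, with equality for $c=\mathbf 1$. It suffices to show that the coefficient of $p_B$ in each expression is nondecreasing in $\lambda$ and $\mu$ on this range.

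By (7), the coefficient in $\hbar_{\rm I}$ is $1+\lambda\mu/(\lambda+\mu+1)$. In the $i$th expression for $\hbar_{\rm II}$ it is $1+\lambda\mu/(\lambda+\mu)$ if $i\in B$. Both are nondecreasing. If $i\notin B$, then $\mu\ge1$ and the coefficient is $(\lambda+1)\mu/(\lambda+\mu)$. Its partial derivatives are $\mu(\mu-1)/(\lambda+\mu)^2$ and $\lambda(\lambda+1)/(\lambda+\mu)^2$, which are nonnegative. ∎

## 4. Comparison on an Example

Let $N\ge7$, $m=N-2$, $J=[m]$, $u=N-1$ and $v=N$. Give probability $1/(N+1)$ to each of the atoms
$$\{1\},\ \dots,\ \{m\},\qquad J\cup\{u\},\qquad\{u,v\},\qquad\{v\}.\tag{9}$$
The union has probability $1$.

**Theorem 4.1.** *For the events (9), the lower bounds are as follows.*

| Bound | Weights | Value |
|---|---|---|
| $\ell^*(c)$ | $c=(1,\dots,1,N-3,N-3)$ | $1$ |
| $\ell_{\rm I}(c)$ | any real $c$ with $c(B)\ne0$ for all $B\in\mathscr B$ | $\le14/(N+1)$ |
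| $\ell_{\rm II}(c)$ | any positive $c$ | $\le14/(N+1)$ |
| GK | optimized | $\le8/(N+1)$ |
| YAT-I | equal | $\le6/(N+1)$ |

*Proof.* See Appendix C. ∎

The weights in the first row sum to less than $3N$, so the problem in Theorem 3.1 has $O(N^3)$ variables. It recovers the exact probability from $2N$ numbers, although the GK bound uses all pairwise probabilities. The gain over the best of the other four bounds has the largest possible order, since $\ell^*(c)\le N\max_i\alpha_i\le N\ell_{\rm GK}$ for any events.

## 5. Conclusion

For integer weights, the optimal bounds from partial weighted information can be computed in pseudo-polynomial time. The optimal lower bound is never below the bounds of [20], and it can exceed them by a factor of order $N$ even after their weights are optimized. For weights written in binary, no polynomial-time method improves asymptotically on the worst-case factor $N$ unless P = NP. We have not addressed how best to choose $c$ when all pairwise probabilities are available, and we claim no dominance over the bounds of [1, 2], which use that larger set of data.

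## References

[1] E. Boros and J. Lee, Boole's probability bounding problem, linear programming aggregations, and nonnegative quadratic pseudo-Boolean functions, *Math. Oper. Res.*, **51** (2026), 134–148.

[2] E. Boros, A. Scozzari, F. Tardella and P. Veneziani, Polynomially computable bounds for the probability of the union of events, *Math. Oper. Res.*, **39** (2014), 1311–1329.

[3] D. A. Dawson and D. Sankoff, An inequality for probabilities, *Proc. Amer. Math. Soc.*, **18** (1967), 504–507.

[4] D. de Caen, A lower bound on the probability of a union, *Discrete Math.*, **169** (1997), 217–220.

[5] C. Feng, L. Li and J. Shen, Some inequalities in functional analysis, combinatorics, and probability theory, *Electron. J. Combin.*, **17** (2010), R58.

[6] A. N. Frolov, On lower and upper bounds for probabilities of unions and the Borel–Cantelli lemma, arXiv:1408.3755.

[7] S. Gallot, A bound for the maximum of a number of random variables, *J. Appl. Probab.*, **3** (1966), 556–558.

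[8] T. Hailperin, Best possible inequalities for the probability of a logical function of events, *Amer. Math. Monthly*, **72** (1965), 343–359.

[9] O. H. Ibarra and C. E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, *J. ACM*, **22** (1975), 463–468.

[10] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, 1972, 85–103.

[11] P. Kaski, H. Mannila and C. K. Mohapatra, Optimal union probability interval is NP-hard, arXiv:2605.03556.

[12] L. G. Khachiyan, A polynomial algorithm in linear programming, *Soviet Math. Dokl.*, **20** (1979), 191–194.

[13] E. G. Kounias, Bounds for the probability of a union, with applications, *Ann. Math. Statist.*, **39** (1968), 2154–2158.

[14] V. Kreinovich and S. Ferson, Computing best-possible bounds for the distribution of a sum of several variables is NP-hard, *Internat. J. Approx. Reason.*, **41** (2006), 331–342.

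[15] H. Kuai, F. Alajaji and G. Takahara, A lower bound on the probability of a finite union of events, *Discrete Math.*, **215** (2000), 147–158.

[16] R. K. Martin, R. L. Rardin and B. A. Campbell, Polyhedral characterization of discrete dynamic programming, *Oper. Res.*, **38** (1990), 127–138.

[17] D. Padmanabhan, S. D. Ahipasaoglu, A. Ramachandra and K. Natarajan, Extremal probability bounds in combinatorial optimization, arXiv:2109.01591.

[18] A. Prékopa and L. Gao, Bounding the probability of the union of events by aggregation and disaggregation in linear programs, *Discrete Appl. Math.*, **145** (2005), 444–454.

[19] J. Yang, F. Alajaji and G. Takahara, Lower bounds on the probability of a finite union of events, *SIAM J. Discrete Math.*, **30** (2016), 1437–1452.

[20] J. Yang, F. Alajaji and G. Takahara, On bounding the union probability using partial weighted information, *Statist. Probab. Lett.*, **116** (2016), 38–44. Numbering follows arXiv:1506.08331.

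## Appendix A. Proof of Theorem 3.2

Since $|d^{(l)}_j|\le2N/\epsilon$, we have $\nu(d^{(l)})\le1+2N^2/\epsilon$. There are therefore $O(N^4/\epsilon)$ cells, each with $O(N^3/\epsilon)$ arcs. By Lemma 2.1, every $p$ with the given data yields a feasible point of (3) of value $|p|$. Thus $\ell_\epsilon\le\ell^*\le1$.

**Part 1.** Decompose an optimal solution of (3) into a vector $p'$. Then $|p'|=\ell_\epsilon$ and $\alpha(p')=\alpha$. Both $\gamma_i$ and $\gamma_i(p')$ are within $\sum_Fr_Fy_{F,i}$ of $\sum_F\sigma_Fy_{F,i}$.

If $B\in F$ has smallest elements $k<l$, then $B\setminus\{i\}$ contains $k$ or $l$. Hence $2r_F\le\epsilon\sum_{j\in B\setminus\{i\}}|c_j|$, and this also holds for singletons. It follows that
$$|\gamma_i(p')-\gamma_i|\le2\sum_Fr_Fy_{F,i}\le\epsilon\sum_{B\ni i}p'_B\sum_{j\in B\setminus\{i\}}|c_j| .$$
The events with atom probabilities $p'$ are as required.

Now let $c$ be positive, and write $\beta'=\beta(p')$. The last inequality becomes $|\beta'_i-\beta_i|\le\epsilon\beta'_i$. Also, every $p\geq0$ with $\alpha(p)=\alpha$ satisfies
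$$|p|\le\sum_i\alpha_i\le N|p'|=N\ell_\epsilon.\tag{10}$$

**Part 2.** Put $p''=(1-\epsilon)p'+\epsilon\sum_i\alpha_ie_{\{i\}}$. Then $\alpha(p'')=\alpha$ and $\beta(p'')=(1-\epsilon)\beta'\le\beta$. Since each $\varphi_i$ is decreasing, (5), (4) and (10) give
$$\ell_{\rm I}(c)\le L(p'')\le|p''|\le(1+N\epsilon)\ell_\epsilon .$$

**Part 3.** As $\epsilon\le1/2$, we have $|\beta'_i-\beta_i|\le2\epsilon\beta_i$. The hypothesis therefore gives $\hat p\geq0$ with $\alpha(\hat p)=\alpha$ and
$$\beta(\hat p)=\beta-\frac{\tau}{2\epsilon}(\beta'-\beta).$$
The vector $(\tau p'+2\epsilon\hat p)/(\tau+2\epsilon)$ has exactly the given data. By (10), its mass is at most $(1+2N\epsilon/\tau)\ell_\epsilon$. ∎

## Appendix B. Proof of Theorem 3.3

We reduce from PARTITION, which is NP-complete [10]: given positive integers $a_1,\dots,a_n$ with sum $D$, decide whether some of them sum to $D/2$. In the first reduction, a solution allows $m$ nearly disjoint events to be merged without changing the data. In the second, it allows $m$ nearly identical events to be separated.

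**Weights.** Put
$$m=(n+6)^{\lceil1/\kappa\rceil},\quad Q=m^4,\quad R=m^8,\quad T=(4D+1)R,\quad M=T^3,\quad\eta=\frac{m(m-1)}{2R^2}.$$
Index the events by the disjoint union $\{0,w\}\cup I\cup J$, where $|I|=n+2$ and $|J|=m$. Thus $N=m+n+4\le2m$ and $m\ge7$.

Let $c_0=M$, $c_w=Q$, and $c_j=1$ for $j\in J$. Split $I$ into a set $I_-$ of $n$ indices with weights $4Ra_1,\dots,4Ra_n$ and a set $I_+$ of two indices, each of weight $(2D+1)R$. Then $c(I_\pm)=T\pm R$, and $c_k\le T$ for all $k\ne0$.

Since $T/R$ is odd, a set $H\subseteq I$ with $c(H)=T$ contains exactly one element of $I_+$. Such a set therefore exists exactly when the PARTITION instance is solvable. If it is unsolvable, then
$$|c(B\cap I)-T|\ge R\quad\text{for all }B.\tag{11}$$

Write $X=c(B\cap(I\cup\{w\}))$ and $Y=|B\cap J|$, so that $S=Mx_0+X+Y$.

We work with unnormalized vectors, and let $\ell^*$ and $\hbar^*$ denote the smallest and largest mass for the given data. Dividing the data by $\sum_i\alpha_i$ at the end makes every feasible mass at most $1$. It thus produces data of events and scales both optima by the same known factor.

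**A correction that equalizes data.** Let $O$ be a set of indices containing $0$. Let $\Delta$ be a vector with
$$\Delta_k=0\ \ (k\in O),\qquad\sum_kc_k\Delta_k=0,\qquad|\Delta_k|\le m\ \ \text{for all }k.\tag{12}$$
With $\Delta_k^\pm$ denoting positive and negative parts, define
$$\xi(\Delta)=\frac1{c(O)}\sum_{k\notin O}\Big[\Delta_k^+e_{O\cup\{k\}}+\Delta_k^-(e_O+e_{\{k\}})\Big].$$
Then
$$\xi(\Delta)-\xi(-\Delta)=\frac1{c(O)}\sum_{k\notin O}\Delta_k\,(e_{O\cup\{k\}}-e_O-e_{\{k\}}).$$
This difference has $\alpha=0$. Its $\gamma_k$ equals $\Delta_k$ for $k\notin O$, and equals $\sum_jc_j\Delta_j/c(O)=0$ for $k\in O$.

Consequently, if $\alpha(p^1)=\alpha(p^0)$ and $\gamma(p^1)-\gamma(p^0)=\Delta$, then $p^0+\xi(\Delta)$ and $p^1+\xi(-\Delta)$ have the same data. Since $T\ge5m^8$,
$$T^2|\xi(\pm\Delta)|\le2NmT^2/M\le m^{-6}.\tag{13}$$

In both reductions we set $\Delta_k=\eta R$ on $I_-$ and $\Delta_k=-\eta R$ on $I_+$. These entries contribute $-2\eta R^2=-m(m-1)$ to $\sum_kc_k\Delta_k$. Note also that $2\eta\le m^{-14}$.

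**The lower bound.** Take $O=\{0\}$, $\Delta_j=m-1$ for $j\in J$, and $\Delta_0=\Delta_w=0$. Then (12) holds. The input is the data of $p^0+\xi(\Delta)$, where
$$p^0=\sum_{j\in J}e_{\{j\}}+\eta\,(e_{O\cup I_-}+e_{O\cup I_+}).$$

Suppose $H$ exists, and let
$$p^1=e_J+\eta\,(e_{O\cup H}+e_{O\cup(I\setminus H)}).$$
The marginals agree with those of $p^0$. The atom containing $j\in J$ gains weight $m-1$, and the atom containing $k\in I_\mp$ gains weight $\pm R$. The two atoms containing $0$ keep their total weight. Hence $\gamma(p^1)-\gamma(p^0)=\Delta$, and
$$\ell^*\le|p^1|+|\xi(-\Delta)|\le1+m^{-14}+m^{-6}<1+1/m .$$

Suppose instead that (11) holds, and let
$$q=2(1-x_0)(X+Y)-(X+Y-Tx_0)^2+(R-2Q)^2x_0 .$$
We have $(1-x_0)(X+Y)=S-x_0S$ and $X+Y-Tx_0=S-(M+T)x_0$. Since $S^2\in\mathcal Q$, it follows that $q\in\mathcal Q$.

If $x_0=0$, then $q=1-(X+Y-1)^2\le1$. If $x_0=1$, then (11) gives $|X+Y-T|\ge R-Q-m\ge R-2Q$, so $q\le0$.

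On the singletons of $J$ we have $q=1$, and on the other two atoms of $p^0$ we have $q\ge-4RQ$. On the support of $\xi(\Delta)$ we have $q\ge-T^2$. By (2) and (13),
$$\ell^*\ge m-8\eta RQ-m^{-6}\ge m-4m^{-2}-m^{-6}>m-1 .$$

**The upper bound.** Take $O=\{0\}\cup J$ and $\theta=(m-1)/Q$. Put $\Delta_w=m\theta$ and $\Delta_k=0$ on $O$. Again (12) holds. The input is the data of $p^0+\xi(\Delta)$, where now
$$p^0=e_J+\theta\sum_{j\in J}(e_{\{w\}}+e_{\{j\}})+\eta\,(e_{O\cup I_-}+e_{O\cup I_+}).$$

Suppose $H$ exists, and let
$$p^1=\sum_{j\in J}e_{\{j\}}+\theta\sum_{j\in J}e_{\{w,j\}}+\eta\,(e_{O\cup H}+e_{O\cup(I\setminus H)}).$$
The marginals agree. For $j\in J$ the change in $\gamma_j$ is $1-m+\theta Q=0$, and the change in $\gamma_w$ is $m\theta$. The changes on $I\cup\{0\}$ are as before. Thus $\gamma(p^1)-\gamma(p^0)=\Delta$, and $\hbar^*\ge|p^1|>m-1$.

Suppose instead that (11) holds. Put $K=R^2-2RQ>0$ and define $q$ by
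$$mq=\underbrace{(X-Tx_0)^2+(m-Q^2)x_w-Kx_0}_{g_1}+\underbrace{Y(m+1-Y)+2(M+T)x_0(m-Y)}_{g_2}.$$
Up to a linear form in the $x_i$, the right side equals
$$X^2-Y^2-2Tx_0X-2(M+T)x_0Y=(X-Y)S-(M+2T)(x_0S-Mx_0).$$
Hence $q\in\mathcal Q$.

We check that $q\ge1$ on $\mathscr B$. Always $g_2\ge0$, and $g_2\ge m$ if $Y\ge1$ or $x_0=1$. If $x_0=1$, then (11) gives $g_1\ge(R-Q)^2-Q^2-K=0$. If $x_0=0$, then either $X=0$ and $g_1=0$, or $X\ge Q$ and $g_1\ge m$. Every nonempty set has $x_0=1$, $Y\ge1$ or $X>0$, so $g_1+g_2\ge m$.

We have $q=1$ on $J$, on $\{w\}$ and on the singletons of $J$. On the other two atoms of $p^0$, $q=1+2RQ/m$. On the support of $\xi(\Delta)$, the term $x_0(m-Y)$ vanishes and $Y\in\{0,m\}$, so $q\le(T^2+m)/m\le T^2$. By (2) and (13),
$$\hbar^*\le1+2m\theta+2\eta\Big(1+\frac{2RQ}m\Big)+m^{-6}\le1+2m^{-2}+m^{-14}+2m^{-3}+m^{-6}<1+\frac1m .$$

**The gap.** Both inputs are constructed in polynomial time without knowledge of $H$. In each case the optimum is either below $1+1/m$ or above $m-1$, and which of these holds decides the PARTITION instance. Finally,
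$$\frac{m-1}{1+1/m}>m-2=N-(n+6)\ge N-N^\kappa .$$
An approximation within the factor $\rho$ would therefore decide all sufficiently large instances of PARTITION. ∎

## Appendix C. Proof of Theorem 4.1

Write $Y=|B\cap J|$ and $B_0=J\cup\{u\}$. Recall that $m\ge5$.

**The optimal bound.** Here $S=Y+(m-1)(x_u+x_v)$. Let
$$q=1-\big(Y-1-(m-1)x_u\big)^2+x_v\big(1+(m^2-1)x_u-(3m-5)Y\big).$$
Expanding, with $x_u^2=x_u$ and $x_v^2=x_v$, shows that $q$ differs from
$$\big(-Y+3(m-1)x_u-(2m-4)x_v\big)S$$
by a linear form in the $x_i$. So $q\in\mathcal Q$. For $(x_u,x_v)=(0,0),(1,0),(0,1),(1,1)$, its values are respectively
$$1-(Y-1)^2,\qquad1-(Y-m)^2,\qquad1-Y^2-(3m-7)Y,\qquad1-Y^2-(m-5)Y .$$
Thus $q\le1$, with equality on all the atoms (9). By (2), $\ell^*(c)=1$.

**The GK bound.** Let $W=1$ on the atoms $B_0$ and $\{v\}$, and $W=-1$ on the others. Each event consists of one atom of each sign, so $W$ is orthogonal to all the indicators. Also $EW^2=1$ and $EW=-(m-1)/(m+3)$. Hence
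$$\ell_{\rm GK}\le1-\Big(\frac{m-1}{m+3}\Big)^2=\frac{8(m+1)}{(m+3)^2}<\frac8{N+1}.$$

For the remaining bounds, multiply all masses by $N+1$. The resulting vector $p$ gives mass $1$ to each atom in (9), and every $\alpha_i$ equals $2$.

**The YAT-I bound.** For $c=\mathbf 1$ we have $\gamma_j=m+2$ for $j\in J$, $\gamma_u=m+3$ and $\gamma_v=3$. We construct a vector $p'$ with these data that is invariant under permutations of $J$.

Let $a=\lfloor(m+1)/2\rfloor$ and $b=\lceil(m+1)/2\rceil$. Spread a unit mass uniformly over each of the four types
$$(Y,x_u,x_v)=(a,1,0),\quad(b,1,0),\quad(1,0,1),\quad(0,0,1).$$
This matches the data of $u$ and $v$.

The number $Z=m^2+m-3-a^2-b^2$ equals $(m^2-7)/2$ or $(m^2-8)/2$, so $t=Z/(m-2)$ lies in $[m/2,m]$. We can therefore add symmetric mass on the subsets of $J$ of sizes $\lfloor t\rfloor$ and $\lceil t\rceil$ that contributes $m-2$ to $\langle Y,p'\rangle$ and $Z$ to $\langle Y^2,p'\rangle$. The added mass is at most $(m-2)/\lfloor m/2\rfloor<2$.

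Now $\langle Y,p'\rangle=2m$ and $\langle YS,p'\rangle=m(m+2)$. By symmetry, the data of every $j\in J$ are matched. Thus $\ell^*(\mathbf 1)\le|p'|<6$.

**The weighted bounds of [20].** Let $c$ be any real vector with $c(B)\ne0$ on $\mathscr B$. Let $p^\circ$ be $p$ without the two atoms containing $v$. By (4), it suffices to prove $L(p^\circ)\le12$.

Call an index $i$ *dominant* if $\mathcal T_i\subset(0,\infty)$. If $i$ is not dominant, the convex function $\varphi_i$ is negative at its left endpoint. Its maximum is then at the right endpoint, so
$$\varphi_i\le\frac1{\max\mathcal T_i}=\frac{|c_i|}{\sum_{k:\,c_kc_i>0}|c_k|}.$$
These fractions sum to at most $1$ for each sign. By (5), the nondominant indices contribute at most $4$ to $L$ at any vector whose marginals are at most $2$.

Two dominant indices $i,j$ have weights of the same sign, since $(c_i+c_j)/c_i$ and $(c_i+c_j)/c_j$ are both positive. Replacing $c$ by $-c$ does not change $L$, so assume that this sign is positive. Each dominant weight then exceeds $C_-=\sum_{k:\,c_k<0}|c_k|$.

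Let $G$ be the set of dominant indices in $B_0$. The index $v$ contributes nothing to $L(p^\circ)$. If $|G|\le1$, remove the at most two atoms that meet $G$. Then (4) gives $L(p^\circ)\le2+4$.

Suppose $|G|\ge2$. For $i\in G$ we have $c(B_0)-c_i\ge c(G)-c_i-C_->0$. At $p^\circ$, the number $c_it_i$ equals $(c_i+c(B_0))/2$ if $i\in J$, and $c(B_0)$ if $i=u$. In both cases
$$c_it_i\ge c_i+\tfrac12\big(c(B_0)-c_i\big).\tag{14}$$
In particular $t_i\ge1$, so $L_i(p^\circ)\le2$. We use this estimate for two distinct indices of $G$: an index $g$ of largest weight and an index of smallest weight.

Let $G'$ consist of the other indices of $G$, and put $E=c(G')$. Fix $i\in G'$. Since the smallest weight in $G$ exceeds $C_-$,
$$c(B_0)-c_i\ge c_g+E-c_i .$$
List the indices of $\{g\}\cup(G'\setminus\{i\})$ by nonincreasing weight, starting with $g$, and let $H$ consist of those in even positions. Comparing each with its predecessor and with its successor gives
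$$\tfrac12(E-c_i)\le c(H)\le\tfrac12(c_g+E-c_i).$$
By (14), the set $B=H\cup\{i\}$ satisfies $E/2\le c(B)\le c_it_i$. Since $\varphi_i$ is decreasing,
$$L_i(p^\circ)\le2\varphi_i\big(c(B)/c_i\big)=\frac{2c_i}{c(B)}\le\frac{4c_i}E .$$
Thus $G'$ contributes at most $4$. Altogether $L(p^\circ)\le4+4+4=12$, and $L(p)\le14$.

Finally, $p_{[N]}=0$ forces $\delta=0$ for every positive $c$, so $\ell_{\rm II}(c)=\ell_{\rm I}(c)$. Dividing by $N+1$ gives the stated values. ∎
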